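\documentclass[10pt]{article}
\usepackage{amsmath,amsfonts,amsthm,amssymb,hyperref}
\hypersetup{hidelinks}
\usepackage[ruled, vlined]{algorithm2e}
\usepackage[total={6in, 8in}]{geometry}

\theoremstyle{definition}
\newtheorem{definition}{Definition}
\newtheorem{example}{Example}
\theoremstyle{plain}
\newtheorem{theorem}{Theorem}
\newtheorem{lemma}{Lemma}
\newtheorem{proposition}{Proposition}

\newcommand{\E}{\mathbb{E}}
\newcommand{\R}{\mathbb{R}}
\newcommand{\x}{\mathbf{x}}
\newcommand{\ba}{\mathbf{a}}

\begin{document}

\title{Greedy Sparse Max-Plus Regression Is a 9-Approximation under Log-Concave Designs, and Only in the $\ell_1$ Norm}
\author{Claude}
\date{Autonomous unpublished manuscript}
\maketitle

\begin{abstract}
Fitting a convex function with few affine regions is a sparse max-plus problem. The known approximation ratio of its greedy algorithm is a logarithm that depends on the data. We ask whether this logarithm is needed when the inputs fill a convex domain or, more generally, follow a log-concave distribution. For the mean $\ell_1$ error it is not: the greedy algorithm meets any feasible error threshold with at most $9$ times the minimum number of regions, in every dimension and for every set of candidate slopes. Equivalently, the first $9k$ greedily chosen coordinates of a log-concave random vector have an expected maximum at least as large as that of any $k$ coordinates. For every $p>1$ the conclusion fails. The greedy ratio is then unbounded for a function with two regions in the plane, and the problem on a uniformly weighted simplex is as hard to approximate as set cover.
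\end{abstract}

\section{Introduction}
A solution of a max-plus equation is sparse if most of its entries are $-\infty$ \cite{TsMa19}. Tsilivis, Tsiamis and Maragos \cite{TTM20} studied the sparsest solution that stays below the right-hand side and has $\ell_p$ error within a given threshold. They applied it to convex regression, where rows are data points, columns are candidate slopes, and the support of a solution is the set of affine regions of the fit. They showed that the error $E_p$ is supermodular in the support. By Wolsey's theorem \cite{Wols82}, the greedy support $T_N$ and an optimal support $T^*$ then satisfy
\begin{equation}\label{eq:old}
\frac{|T_N|}{|T^*|}\le 1+\log\frac{m\Delta^p-\epsilon}{E_p(T_{N-1})-\epsilon},
\end{equation}
where $m$ is the number of points, $\Delta$ is the largest residual and $\epsilon$ is the threshold.

For general matrices a logarithm cannot be avoided. The problem is a non-metric $k$-median problem, for which the best general guarantee we know is Young's ratio $1+2\ln(m/|T^*|)$ \cite{Youn25}, improving on \cite{LiVi92,CKNY08}. It also contains set cover \cite{TsMa19}, which is hard to approximate below $\ln m$ \cite{DiSt14}. The matrices of convex regression are not general, however. In all regression experiments of \cite{TTM20} the inputs are spread evenly over a box, and the sum over the data stands for an integral. The bounds above deteriorate as the sampling gets finer, although the underlying problem does not change. The integral version was posed by Gaubert, McEneaney and Qu \cite{GMQ11}, who used the greedy method with the additive guarantee of \cite{NWF78}. That guarantee never says that the optimal error has been reached. We therefore ask: \emph{when the inputs fill a convex domain, is the number of greedy regions within a constant factor of the minimum, and does the norm matter?}

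Results of this flavor in nearby areas need additional structure. Orthogonal matching pursuit with $O(k)$ steps competes with the best $k$-term approximation under a restricted isometry assumption \cite{Zhan11}. Greedy quantization attains the optimal rate of convergence for norm-based distortions, with constants that depend on the dimension and the distribution \cite{LuPa15,ELP20}. Choosing $k$ random variables with the largest expected maximum has an approximation scheme when the variables are independent \cite{MNPR20}. Here nothing is assumed about the function or the slopes.

Our results are as follows.
a) For $p=1$ and any log-concave design, the ratio \eqref{eq:old} can be replaced by $9$, with the same algorithm and the same threshold (Theorem~\ref{thm:main}). The algorithm also competes with the linear programming relaxation and tolerates additive errors (Theorem~\ref{thm:general}).
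b) For every rational $p>1$, no polynomial time algorithm has a constant ratio under uniform designs, unless $\mathcal P=\mathcal{NP}$ (Theorem~\ref{thm:hard}).
c) For every $p>1$, the greedy ratio is unbounded already for the function $|x|$ on a rectangle (Theorem~\ref{thm:plane}).
d) The guarantee for $p=1$ passes to grids and random samples, with an additive slack that vanishes as the data grow (Proposition~\ref{prop:data}).

The proof of a) starts from the classical device of charging each greedy step to the members of an optimal solution \cite{Chva79}. That device normally produces a harmonic sum. We show that under log-concavity the sum is bounded, because greedy steps act on each optimal region much like cuts through a center of gravity. The model for this is Gr\"unbaum's inequality \cite{Grun60}, which concerns a single cut. Lemma~\ref{lem:step} is a counterpart that can be accumulated over many small steps.

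\section{Background Concepts}
We write $\vee$ and $\wedge$ for maximum and minimum, and $z_+=z\vee0$. Vectors are boldface, and $J=\{1,\dots,n\}$.

\subsection{Max-plus regression}
A \emph{design} is a probability measure $\mu$ on $\R^d$, with support $\Omega$ and expectation $\E$. We are given a function $f\in L^p(\mu)$, $1\le p<\infty$, and slopes $\ba_1,\dots,\ba_n\in\R^d$. We seek intercepts $b_j\in\R\cup\{-\infty\}$, as few of them finite as possible, such that $\bigvee_j(\ba_j^\intercal\x+b_j)$ approximates $f$ from below on $\Omega$. The largest admissible intercepts form the \emph{principal solution} \cite{Cuni79},
\[
\hat b_j=\inf_{\x\in\Omega}\big(f(\x)-\ba_j^\intercal\x\big).
\]
Slopes with $\hat b_j=-\infty$ are discarded. Raising a finite intercept to $\hat b_j$ can only reduce the error, so only the support matters \cite{TTM20}. For $\emptyset\ne T\subseteq J$ put
\[
g_j(\x)=\ba_j^\intercal\x+\hat b_j,\qquad g_T=\bigvee_{j\in T}g_j,\qquad E_p(T)=\E\,(f-g_T)^p .
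\]
The problem is
\begin{equation}\label{eq:problem}
\min_{\emptyset\ne T\subseteq J}|T|\quad\text{s.t.}\quad E_p(T)\le\epsilon ,
\end{equation}
and we assume that it is feasible. If $\mu$ is uniform on $m$ data points, this is the regression problem of \cite{TTM20} with the error divided by $m$. Algorithm~\ref{alg:greedy} is the method of \cite{TsMa19,TTM20}. Ties are broken arbitrarily.

\begin{algorithm}[h]
Compute the principal solution and set $T=\emptyset$\\
\Repeat{$E_p(T)\le\epsilon$}{Add to $T$ an index $j\in J\setminus T$ that minimizes $E_p(T\cup\{j\})$}
\textbf{return} $T$
\caption{Greedy solution of problem \eqref{eq:problem}}
\label{alg:greedy}
\end{algorithm}

\subsection{Log-concavity}
A design is \emph{log-concave} if it has a log-concave density on some affine subspace of $\R^d$. Uniform distributions on convex bodies and all Gaussian distributions are examples. Such designs have finite moments. We use Pr\'ekopa's theorem \cite{Prek73}: integrating a log-concave function over some of its variables gives a log-concave function of the others.

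\begin{lemma}\label{lem:lc}
Let $\mu$ be log-concave, let $h(\x,\theta)$ be a minimum of finitely many affine functions on $\R^d\times\R$, and put $\Lambda(\theta)=\E\,h(\cdot,\theta)_+$. Suppose that $\Lambda(0)>0$, and let $D$ be the right derivative of $\Lambda$ at $0$. Then
\begin{align}
\Lambda(\theta)&\le\Lambda(0)\,e^{\theta D/\Lambda(0)}&&\text{for all }\theta\in\R,\label{eq:exp}\\
\Lambda(\theta)-\Lambda(0)-\theta D&\le\frac{\theta^2D^2}{2\,(\Lambda(0)-\theta D/3)}&&\text{whenever }\theta D<3\Lambda(0).\label{eq:bern}
\end{align}
\end{lemma}
\begin{proof}
The function $h_+$ is log-concave, so $\Lambda$ is log-concave by Pr\'ekopa's theorem. It is also continuous. Thus $\ln\Lambda$ lies below its right tangent at $0$, which is \eqref{eq:exp}.

Inequality \eqref{eq:bern} follows from \eqref{eq:exp} and Bernstein's estimate $(1-w/3)(e^w-1-w)\le w^2/2$. This estimate holds for all real $w$. Indeed, the right side minus the left side vanishes at $0$ together with its derivative, and its second derivative is $(1-(1-w)e^w)/3\ge0$.
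\end{proof}

\section{A constant ratio for the greedy algorithm}\label{sec:main}
Since $E_1(T)=\E f-\E g_T$, for $p=1$ Algorithm~\ref{alg:greedy} greedily maximizes
\[
F(T)=\E\,g_T .
\]
Until Section~\ref{ssec:p}, the design is log-concave and the $g_j$ may be arbitrary affine functions. With finite data in mind, we allow inexact steps.

\begin{definition}
Let $\tau\ge0$. A sequence $j_1,\dots,j_N\in J$, with $T_t=\{j_1,\dots,j_t\}$, is \emph{$\tau$-greedy} if
\[
F(T_t)\ge F(T_{t-1}\cup\{j\})-\tau\qquad\text{for all }j\in J,\ 1\le t\le N .
\]
Repetitions are allowed. We write $M_t=g_{T_t}$, and $\gamma_t=F(T_t)-F(T_{t-1})$ for $t\ge2$.
\end{definition}

We first follow one affine function $Y$, a competitor, along such a sequence. For $t\ge1$ let
\[
L_t(\theta)=\E\,(Y-M_t-\theta)_+,\qquad \Phi_t=L_t(0),\qquad V_t=\mu\{Y>M_t\}.
\]
Thus $\Phi_t$ is the gain that $Y$ offers after $t$ steps, and $V_t$ is the mass of the region where it offers it. Both are non-increasing in $t$. The right derivative of $L_t$ at $0$ is $-V_t$.

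The first lemma bounds the part of this gain that can come from a cell of given mass.

\begin{lemma}\textbf{(Gain on a cell)}\label{lem:cell}
Let $\chi:\R^d\to[0,1]$ be measurable with $c=\E\chi>0$. Suppose that $\Phi_t>0$, and put $q_t=c/V_t$. Then
\[
\E\,[\chi\,(Y-M_t)]\le\Phi_t\;q_t\ln(e/q_t).
\]
\end{lemma}
\begin{proof}
For every real $\theta$ the left side is at most $\theta c+L_t(\theta)$. By \eqref{eq:exp}, this is at most $\theta c+\Phi_te^{-\theta V_t/\Phi_t}$. Take $\theta=(\Phi_t/V_t)\ln(1/q_t)$.
\end{proof}

Next we show that greedy steps cannot keep reducing $\Phi_t$ without reducing $V_t$. To do so we record the shape of $L_t$ in one number.

\begin{definition}
For $\Phi_t>0$, the \emph{remainder} and the \emph{shape} at time $t$ are
\[
\psi_t(\theta)=L_t(\theta)-\Phi_t+\theta V_t,\qquad
\sigma_t=\sup_{\theta>0}\frac{2\Phi_t\,\psi_t(\theta)}{\theta^2V_t^2}.
\]
\end{definition}

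\begin{lemma}\textbf{(One greedy step)}\label{lem:step}
If $\Phi_t>0$, then $\frac12\le\sigma_t\le1$. If moreover $t\ge2$ and $\gamma_t\ge\Phi_{t-1}$, then
\begin{equation}\label{eq:step}
\sigma_tV_t\le\frac{\Phi_t}{\Phi_{t-1}}\,\sigma_{t-1}V_{t-1}+(V_{t-1}-V_t).
\end{equation}
\end{lemma}
\begin{proof}
Fix $\theta>0$, and put $r=2\Phi_t\psi_t(\theta)/(\theta V_t)^2$ and $s=\theta V_t/(3\Phi_t)$. Applying \eqref{eq:bern} to $L_t$ gives
\begin{equation}\label{eq:r1}
r\le\frac1{1+s}.
\end{equation}
Hence $\sigma_t\le1$. For $\theta=2\Phi_t/V_t$ we have $\psi_t(\theta)\ge\Phi_t$, so $\sigma_t\ge\frac12$.

For the second claim, put
\[
\rho=\frac{\Phi_t}{\Phi_{t-1}},\qquad \xi=\frac{V_t}{V_{t-1}},\qquad \eta=1-\xi,\qquad \zeta=\frac\eta\xi .
\]
We must show that $\xi r\le\rho\sigma_{t-1}+\eta$. If $\zeta(1+s)\ge1$, then \eqref{eq:r1} gives $\xi r\le\xi\zeta=\eta$, and we are done. So assume that $\zeta(1+s)<1$.

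Consider the gain that step $t$ would have had if $Y-\theta$ were already in the fit:
\[
K(\theta)=\E\,\big(g_{j_t}-(M_{t-1}\vee(Y-\theta))\big)_+=\gamma_t+L_t(\theta)-L_{t-1}(\theta).
\]
Both expressions equal $\E[M_t\vee(Y-\theta)]-\E[M_{t-1}\vee(Y-\theta)]$. The first shows that Lemma~\ref{lem:lc} applies to $K$. The second shows that $K(0)\ge\Phi_t$, because $\gamma_t\ge\Phi_{t-1}$, and that the right derivative of $K$ at $0$ is $V_{t-1}-V_t=\zeta V_t$. Since $\zeta s<1$, inequality \eqref{eq:bern} yields
\[
\psi_t(\theta)-\psi_{t-1}(\theta)=K(\theta)-K(0)-\theta\zeta V_t\le\frac{\theta^2\zeta^2V_t^2}{2\Phi_t(1-\zeta s)} .
\]
Multiplying by $2\Phi_t/(\theta V_{t-1})^2$ and using the definition of $\sigma_{t-1}$, we get
\begin{equation}\label{eq:r2}
\xi^2r\le\rho\sigma_{t-1}+\frac{\eta^2}{1-\zeta s}.
\end{equation}
Now add $\xi\eta$ times \eqref{eq:r1} to \eqref{eq:r2}:
\[
\xi r\le\rho\sigma_{t-1}+\eta\left(\frac{\eta}{1-\zeta s}+\frac{\xi}{1+s}\right)
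=\rho\sigma_{t-1}+\eta\left(1-\frac{\xi s\,(1+\zeta)\,(1-\zeta(1+s))}{(1-\zeta s)(1+s)}\right).
\]
The last bracket is at most $1$.
\end{proof}

The sum $\sum_t(1-\Phi_t/\Phi_{t-1})$ is the source of the logarithm in the usual analysis. With the weights supplied by Lemma~\ref{lem:cell}, it is bounded by a constant.

\begin{lemma}\textbf{(Total charge of a competitor)}\label{lem:charge}
Suppose that $\Phi_\nu>0$ and that $\gamma_t\ge\Phi_{t-1}$ for $2\le t\le\nu$. Let $c>0$ and $q_t=c/V_t$, and suppose that $q_\nu\le e$. Then, with $1/\Phi_0=0$,
\[
W:=\sum_{t=1}^{\nu}q_t\ln\frac e{q_t}\,\Big(1-\frac{\Phi_t}{\Phi_{t-1}}\Big)\le3e+\frac1{2\sqrt e}<8.5 .
\]
\end{lemma}
\begin{proof}
Put $q_0=S_0=0$, and for $1\le t\le\nu$ let
\[
\xi_t=\frac{q_{t-1}}{q_t},\quad \eta_t=1-\xi_t,\quad \delta_t=1-\frac{\Phi_t}{\Phi_{t-1}},\quad \lambda_t=\ln\frac e{q_t},\quad S_t=\ln(2\sigma_t)\in[0,\ln2].
\]
Note that $\xi_t=V_t/V_{t-1}$ for $t\ge2$. We claim that
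\begin{equation}\label{eq:pot}
\delta_t+S_t-\xi_tS_{t-1}\le\eta_t\big(3+(\eta_t\wedge\tfrac12)\big).
\end{equation}
If $\eta_t\ge\frac12$, which includes $t=1$, the left side is at most $1+\ln2$ and the right side is at least $7/4$. If $\eta_t<\frac12$, then \eqref{eq:step} and the inequality $1-v\le\ln(1/v)$ give
\[
\delta_t\le1-\frac{\xi_t\sigma_t}{\sigma_{t-1}}+\frac{\eta_t}{\sigma_{t-1}}
\le\ln\frac1{\xi_t}+S_{t-1}-S_t+\frac{\eta_t}{\sigma_{t-1}} .
\]
So the left side of \eqref{eq:pot} is at most $\ln(1/\xi_t)+\eta_t(S_{t-1}+1/\sigma_{t-1})$. Here $\ln(1/\xi_t)\le\eta_t+\eta_t^2$. Also $\ln(2\sigma)+1/\sigma\le2$ on $[\frac12,1]$, since this function decreases there. This proves \eqref{eq:pot}.

Multiply \eqref{eq:pot} by $q_t\lambda_t$ and sum over $t$. The terms with $S$ contribute $\sum_t\lambda_t(q_tS_t-q_{t-1}S_{t-1})$. Summation by parts shows that this is non-negative, because $\lambda_t$ is non-negative and non-increasing. Therefore
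\begin{align*}
W&\le\sum_t(q_t-q_{t-1})\,\lambda_t\big(3+(\eta_t\wedge\tfrac12)\big)\\
&\le3\sum_t(q_t-q_{t-1})\Big(\lambda_t+\frac{\eta_t}2\Big)+\frac12\sum_t(q_t-q_{t-1})\Big(\lambda_t-\frac32\Big)_+ .
\end{align*}
Since $\ln(e/q)\ge\lambda_t+1-q/q_t$, the $t$-th term of the first sum is at most $\int_{q_{t-1}}^{q_t}\ln(e/q)\,dq$. That sum is thus at most $\int_0^e\ln(e/q)\,dq=e$. The second sum is at most $\int_0^e(\ln(e/q)-\frac32)_+\,dq=e^{-1/2}$, as the integrand is non-increasing.
\end{proof}

It remains to add up the charges. At no extra cost, we compare with the linear programming relaxation of the problem.

\begin{definition}
A \emph{fractional support of size $k$} consists of weights $y_j\ge0$ with $\sum_jy_j\le k$ and measurable functions $\chi_j:\R^d\to[0,1]$ with $\sum_jy_j\chi_j=1$. Its \emph{value} is $\sum_jy_j\,\E[\chi_jg_j]$.
\end{definition}

A set $U\subseteq J$ gives a fractional support of size $|U|$ and value $F(U)$. For $j\in U$, take $y_j=1$ and let $\chi_j$ indicate the cell on which $j$ is the first index attaining $g_U$.

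\begin{theorem}\label{thm:general}
Let $\mu$ be log-concave and let $j_1,\dots,j_N$ be $\tau$-greedy.
\begin{enumerate}
\item[(i)] If $N\ge8.5k+1$ and some fractional support of size $k$ has value $v$, then $F(T_N)\ge v-ek\tau$.
\item[(ii)] If $N\ge9k$ for an integer $k$, then $F(T_N)\ge F(U)-ek\tau$ for all $U\subseteq J$ with $1\le|U|\le k$.
\end{enumerate}
\end{theorem}
\begin{proof}
Part (ii) follows from (i) when $k\ge2$, and from the choice of $j_1$ when $k=1$. To prove (i), suppose that $F(T_N)<v-ek\tau$.

Let $c_j=\E\chi_j$, and ignore the indices with $y_jc_j=0$. We use the competitors $Y_j=g_j-e\tau/c_j$, with their quantities $\Phi_{j,t}$ and $V_{j,t}$. Define the deficits
\[
m_{j,t}=\E[\chi_j(Y_j-M_t)],\qquad D_t=\sum_jy_jm_{j,t}=v-e\tau\sum_jy_j-F(T_t).
\]
They are non-increasing in $t$. Moreover $D_N>0$ and $D_t-D_{t+1}=\gamma_{t+1}$.

Call $j$ \emph{open} at time $t$ if $m_{j,t}>0$. The times at which $j$ is open form an interval $1,\dots,\nu_j$, where $0\le\nu_j\le N$. If $j$ is open, then $\Phi_{j,t}\ge m_{j,t}>0$, and Lemma~\ref{lem:cell} forces $c_j/V_{j,t}<e$. If also $t<N$, it follows that
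\begin{equation}\label{eq:beats}
\gamma_{t+1}\ge\E(g_j-M_t)_+-\tau\ge\Phi_{j,t}+\frac{e\tau}{c_j}V_{j,t}-\tau\ge\Phi_{j,t}.
\end{equation}

Some index is open at every time $t\le N$, because $D_t>0$. Let $\Gamma_t$ be the largest $\Phi_{j,t}$ over the open indices, and put $1/\Gamma_0=0$. The sequence $\Gamma_t$ is positive and non-increasing, and $\gamma_{t+1}\ge\Gamma_t$ by \eqref{eq:beats}. Summing by parts and then dropping the non-positive deficits, we obtain
\begin{equation}\label{eq:count}
\begin{split}
N-1&\le\sum_{t=1}^{N-1}\frac{D_t-D_{t+1}}{\Gamma_t}+\frac{D_N}{\Gamma_N}
=\sum_{t=1}^ND_t\Big(\frac1{\Gamma_t}-\frac1{\Gamma_{t-1}}\Big)\\
&\le\sum_jy_j\sum_{t=1}^{\nu_j}m_{j,t}\Big(\frac1{\Gamma_t}-\frac1{\Gamma_{t-1}}\Big).
\end{split}
\end{equation}

Fix $j$ with $\nu=\nu_j\ge1$. The inner sum equals $\sum_{t<\nu}(m_{j,t}-m_{j,t+1})/\Gamma_t+m_{j,\nu}/\Gamma_\nu$. All the numerators are non-negative, so this does not decrease when $\Gamma_t$ is replaced by $\Phi_{j,t}\le\Gamma_t$. Hence the inner sum is at most
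\[
\sum_{t=1}^{\nu}m_{j,t}\Big(\frac1{\Phi_{j,t}}-\frac1{\Phi_{j,t-1}}\Big)
=\sum_{t=1}^{\nu}\frac{m_{j,t}}{\Phi_{j,t}}\Big(1-\frac{\Phi_{j,t}}{\Phi_{j,t-1}}\Big)<8.5 .
\]
The last step uses Lemmas~\ref{lem:cell} and~\ref{lem:charge}. The latter applies because of \eqref{eq:beats} and $c_j/V_{j,\nu}<e$. Now \eqref{eq:count} gives $N-1<8.5k$, a contradiction.
\end{proof}

\begin{theorem}\label{thm:main}
Let $p=1$ and let $\mu$ be log-concave. If $T$ is the output of Algorithm~\ref{alg:greedy} and $T^*$ is an optimal solution of \eqref{eq:problem}, then
\[
|T|\le9\,|T^*| .
\]
\end{theorem}
\begin{proof}
Let $k=|T^*|$. The choices of the algorithm are $0$-greedy. If it reaches step $9k$, Theorem~\ref{thm:general} gives $E_1(T_{9k})\le E_1(T^*)\le\epsilon$, so it stops there.
\end{proof}

\begin{example}\label{ex:lower}
The constant cannot be lower than $3/2$. Let $\mu$ be uniform on $[-1,1]$ and let $f(x)=|x|\vee\frac14$, with slopes $-1,0,1$. The pieces are $-x$, $\frac14$ and $x$. The algorithm takes the constant piece first and has $F=25/64$ after two steps, whereas the pair $\pm x$ has $F=1/2$. If $\epsilon$ is the error of that pair, the algorithm returns three regions.
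\end{example}

\subsection{Sparse solutions with \texorpdfstring{$\ell_p$}{lp} errors for \texorpdfstring{$p>1$}{p>1}}\label{ssec:p}
For $p>1$ the function $f$ no longer cancels from the marginal gains. It reweights the design by roughly $(f-g_T)^{p-1}$, and this weight need not be log-concave. We first use this to show that no efficient algorithm has a constant ratio.

\begin{theorem}\label{thm:hard}
Fix a rational $p>1$ and $\alpha>0$. It is $\mathcal{NP}$-hard to approximate \eqref{eq:problem} within $(1-\alpha)\ln d$, even if $\mu$ is uniform on the standard simplex of $\R^d$ and $f$ is convex and piecewise-linear.
\end{theorem}
\begin{proof}
It is $\mathcal{NP}$-hard to approximate set cover on $d$ elements within $(1-\alpha)\ln d$ \cite{DiSt14}. Given sets $A_1,\dots,A_n$ with union $\{1,\dots,d\}$, we build an instance whose feasible supports are exactly the covers. Let $\Omega=\{\x\ge0:\sum_ix_i\le1\}$ and $h=1/(4d)$, and put
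\[
\ba_j^\intercal\x=-\sum_{i\notin A_j}x_i,\qquad f(\x)=H\sum_{i=1}^d(x_i-1+h)_+ ,
\]
with $H$ chosen below. All principal intercepts are $0$, and $0\le-g_T\le1$ on $\Omega$.

The corners $\Omega_i=\{\x\in\Omega:x_i>1-h\}$ are disjoint, and $f$ vanishes outside them. On $\Omega_i$ we have $-g_T\le h$ if $T$ covers $i$, and $-g_T\ge3/4$ otherwise. The function $I(s)=\int_{\Omega_i}(f+s)^p\,d\mu$, $s\ge0$, does not depend on $i$, and it is increasing and convex. Hence
\begin{align*}
E_p(T)&\le1+d\,I(h)\le1+(d-1)I(0)+I(\tfrac14)&&\text{if $T$ is a cover},\\
E_p(T)&\ge(d-1)I(0)+I(\tfrac34)&&\text{otherwise}.
\end{align*}
The set $\{x_i>1-h/2\}$ has mass $(h/2)^d$, and $f\ge Hh/2$ on it. Therefore
\[
I(\tfrac34)-I(\tfrac14)\ge\tfrac12\,(Hh/2)^{p-1}(h/2)^d .
\]
Since $p>1$, an integer $H$ with $\mathcal O(d\log d)$ bits makes this at least $3$. The two bounds on $E_p(T)$ are then at least $2$ apart, and we choose $\epsilon$ strictly between them. This takes polynomial time, because $I(s)=d\int_0^h(H(h-u)+s)^pu^{d-1}du$ is an explicit rational combination of $\mathcal O(d)$ rational powers of $s$ and $Hh+s$.
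\end{proof}

This reduction uses a high dimension and a large error that no support can remove. The greedy algorithm fails even without these features.

\begin{theorem}\label{thm:plane}
Let $p>1$, let $\mu$ be uniform on $[-1,1]\times[0,1]$ and let $f(x,y)=|x|$. For every small $\epsilon>0$ there is a set of slopes, two of which represent $f$ exactly, on which Algorithm~\ref{alg:greedy} returns at least $c_p\log\log(1/\epsilon)$ regions. Here $c_p>0$ depends only on $p$.
\end{theorem}
\begin{proof}
Fix an integer $r$ with $r(p-1)>p+1$, so that $r\ge2$. Let $\beta_0\le1/32$ be positive and small enough in terms of $p$. Put $\alpha_0=1$ and
\[
\alpha_t=\beta_{t-1}^{\,r},\qquad \beta_t=\alpha_t\beta_{t-1}^2\qquad(t\ge1).
\]
Both sequences decrease, $\beta_t\le\alpha_t$, and $\alpha_{t+1}\le\beta_0\alpha_t$. The candidates are $x$, $-x$ and
\[
g_t(x,y)=(-1)^t(1-\alpha_t)\,x-\beta_ty,\qquad 0\le t\le N .
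\]
All of them lie below $f$ and touch it at the origin, so their intercepts are principal.

Each candidate has the form $\pm(1-\alpha)x-\beta y$, and we say that it \emph{owns} the half $\pm x\ge0$. With $u=|x|$, its residual is $\alpha u+\beta y$ on its own half and $(2-\alpha)u+\beta y$ on the other. We show that the algorithm selects $g_0,g_1,\dots,g_N$ in this order. The integrals below are taken with respect to area.

As $\beta_0\to0$, the integral of the $p$-th power of the residual of $g_0$ tends to $2/(p+1)$. For any other candidate it is at least $(2-\beta_0)^p/(p+1)$. So $g_0$ is selected first.

Suppose that $g_0,\dots,g_{t-1}$ have been selected, where $1\le t\le N$, and write $A=\alpha_t$ and $B=\beta_{t-1}$. On the half owned by $g_{t-1}$, the current residual is $R=\alpha_{t-1}u+By$. We compare $g_t$ with any other unselected candidate. Such a rival has $\alpha\le A/2$.

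\emph{The rival owns the same half as $g_t$.} On that half $g_t$ leaves an error of at most $(2A)^p=2^pAB^{r(p-1)}$. On the other half, $g_t$ has residual $w=(2-A)u+AB^2y$, and the rival has residual at least $w'=(2-A/2)u$. Note that $w'-w=A(u/2-B^2y)$.
\begin{itemize}
\item The set where $w'<w$ has area $B^2$. On it, $w\le5B^2$ and $w-w'\le AB^2$.
\item The rectangle $B/8\le u\le B/4$, $\frac12\le y\le1$ has area $B/16$. On it, $B/8\le w\le w'\le R$ and $w'-w\ge AB/32$.
\end{itemize}
Consequently, on this half,
\[
\iint\big[(R\wedge w')^p-(R\wedge w)^p\big]\ge\frac{p}{512\cdot8^{p-1}}\,AB^{p+1}-p\,5^{p-1}AB^{2p+2}.
\]
As $B\le\beta_0$ is small, this exceeds $2^pAB^{r(p-1)}$. So $g_t$ is strictly better.

\emph{The rival owns the other half.} If $t=1$, the current fit is even in $x$, and reflecting the rival reduces to the previous case. If $t\ge2$, the rival leaves a residual of at least $\alpha_{t-2}u$ on the half owned by $g_t$. Its error is thus at least $\alpha_{t-2}^p/(p+1)$. The error left by $g_t$ is at most $2(2\alpha_{t-1})^p\le2(2\beta_0\alpha_{t-2})^p$, which is smaller.

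During these $N+1$ steps the residual is at least $\alpha_Nu$ everywhere, so $E_p\ge\alpha_N^p/(p+1)$. Also $\ln(1/\alpha_N)\le(r+2)^N\ln(1/\beta_0)$. Taking the largest $N$ with $\alpha_N^p/(p+1)>\epsilon$ completes the proof.
\end{proof}

\section{Applications in convex regression}
We return to $p=1$ and to finitely many data $(\x_i,f_i)$, $i=1,\dots,m$. The responses are arbitrary and may be noisy, since they affect the greedy choices only through the intercepts. In this section $E_1$ is the mean error on the data, and $\hat F(T)=\frac1m\sum_ig_T(\x_i)$. We keep $F$ for the expectation under a log-concave measure $\mu$ that approximates the inputs.

\begin{proposition}\label{prop:data}
Let $k\ge1$ be an integer, and suppose that $|\hat F(T)-F(T)|\le\delta$ whenever $1\le|T|\le9k$. If some support $U$ with $|U|\le k$ has $E_1(U)\le\epsilon-8k\delta$, then Algorithm~\ref{alg:greedy}, run on the data, returns at most $9k$ regions.
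\end{proposition}
\begin{proof}
If the algorithm reaches step $9k$, its choices up to that step are $2\delta$-greedy for $\mu$. Theorem~\ref{thm:general} gives $F(T_{9k})\ge F(U)-2ek\delta$. Hence $E_1(T_{9k})\le E_1(U)+(2ek+2)\delta\le\epsilon$.
\end{proof}

The next two examples cover the two kinds of input used in \cite{TTM20}. Let $L=\max_j\|\ba_j\|_2$, so that every $g_T$ is $L$-Lipschitz.

\begin{example}
Let the inputs be the centers of the cubes of side $h$ that tile a box, and let $\mu$ be uniform on the box. Then $\delta=Lh\sqrt d/2$ is admissible. Refining the grid therefore improves the guarantee.
\end{example}

\begin{example}
Let the slopes be fixed, and let the inputs be independent samples from a log-concave $\mu$ whose support has diameter $D$. With probability at least $1-\beta$, we may take
\[
\delta=LD\left(\sqrt{\frac{9k\ln(n(2m+1))+\ln(2/\beta)}{2m}}+\frac2m\right).
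\]
To see this, fix $\x_0$ in the support and subtract a constant from $g_T$ so that $g_T(\x_0)=0$. Pieces with value below $-2LD$ at $\x_0$ are never active and can be deleted. Round the values of the others at $\x_0$ to multiples of $LD/m$. This changes $\hat F-F$ by at most $2LD/m$ and leaves at most $(n(2m+1))^{9k}$ functions, whatever the responses are. Hoeffding's inequality and a union bound give the claim. The bound has no explicit dependence on the dimension.
\end{example}

Theorem~\ref{thm:general} also holds for infinite families of affine functions. One takes for $J$ the finitely many that are selected or belong to the competing solution. In particular, the slopes may range over all of $\R^d$.

\begin{example}
Let $f$ be the support function of a convex body $C\subset\R^d$, let the slopes range over $C$, and let $\mu$ be the standard Gaussian measure. The principal intercepts are $0$, and $F(T)$ is proportional to the mean width of the convex hull of the chosen slopes. So if points of $C$ are added one at a time, each maximizing the mean width of the hull, then after $9k$ steps the mean width is at least that of every polytope with $k$ vertices contained in $C$. One sequence serves all $k$ at once.
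\end{example}

\section{Conclusions and Future Work}
Supermodularity gives the same kind of guarantee for all $\ell_p$ norms, but under a log-concave design the norms behave differently. For $p=1$ the greedy support is within a factor $9$ of the sparsest one. For every $p>1$ it is within no constant factor.

Several questions remain. The best constant for $p=1$ lies between $3/2$ and $9$, and we have not determined it. For $p>1$ and exactly representable functions, we do not know whether the growth in Theorem~\ref{thm:plane} is the worst possible. Finally, log-concavity was used only through Lemma~\ref{lem:lc}, so it is natural to ask whether convex measures with heavier tails also give a constant ratio.

\end{document}
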